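\documentclass[12pt]{article}
\usepackage[a4paper, total={6.5in, 9.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\ii}{\mathrm i}
\newcommand{\Loss}{\operatorname{Loss}}
\newcommand{\im}{\operatorname{Im}}

\title{The price of an unknown extremal point in tests for\\
relevant changes in Gaussian functional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A change in a sequence of curves is called relevant if the jump of the mean
exceeds a threshold in the sup-norm. The evidence for such a change often
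comes from one peak of the jump, whose position is unknown. We determine how
much power this ignorance must cost.

We consider $n$ curves with independent Gaussian errors of unit variance and
roughness index $H\in(0,1]$, having a Mat\'ern-type or a smooth covariance.
The alternatives are local and have a single, locally concave peak of order
$\gamma\geq2$. In the worst case, every level $\alpha$ test loses power of order
at least $\sqrt n\,(n\log n)^{-\gamma/(2(\gamma-H))}$ against the test that
knows the position of the peak. If the covariance and the constants of the
class of alternatives are known, this order is attained by a test that keeps
its level for all continuous mean curves in the null hypothesis. The usual
calibration by estimated extremal sets, even with known covariance and change
point, loses at least the polynomially larger order
$(\log n/\sqrt n)^{H/\gamma}$. For smooth errors and a quadratic peak the two
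orders are $n^{-1/2}/\log n$ and $n^{-1/4}\sqrt{\log n}$.
\end{abstract}

\section{Introduction}

When a runner becomes tired, the mean curve of the knee angle over a stride
changes, and often it does so mainly in a short part of the cycle. This
observation led Bastian, Basu and Dette (2024) to call a change relevant if the
sup-norm of the jump exceeds a threshold $\Delta>0$. Their procedure first
segments the series. It then estimates, for each jump, the set of points where
the sup-norm is attained, and obtains a critical value by bootstrapping the
maximum of the noise over these sets. They show that a false report has
asymptotic probability at most $\alpha$ and that relevant changes are found
with probability tending to one.

Consider the simplest case, one change whose jump has one peak. If the position
of the peak were known, one would carry out a one-sided test at that point. The
estimated extremal set shrinks to this point, so a limit theorem sees no
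difference between the two tests. However, the set shrinks slowly. At a
quadratic peak its width is of order $n^{-1/4}\sqrt{\log n}$, and the critical
value accounts for the maximum of the noise over the whole width. It is
therefore natural to ask how much of the resulting loss of power is due to the
method and how much is unavoidable. This is a question about deficiency in the
sense of Hodges and Lehmann (1970).

\medskip
{\bf Our contribution } We answer the question up to constant factors in a
Gaussian model. The errors are independent, have unit variance and have
increments of size $|t-t'|^H$; the covariance is of Mat\'ern type if $H<1$ and
smooth if $H=1$. Under the alternative the jumps are Lipschitz and have a single
peak, near which they are concave and from which they fall off at least like
$|t-t_0|^\gamma$, $\gamma\geq 2$. The peak exceeds $\Delta$ by an amount of order
$n^{-1/2}$. Put
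\begin{equation}\label{rate}
 r_n=\sqrt n\,(n\log n)^{-\frac{\gamma}{2(\gamma-H)}}.
\end{equation}
First, we prove that every level $\alpha$ test loses power of order $r_n$ at some
of these alternatives, even if the covariance and the change points are known.
Second, we construct a test whose loss is $O(r_n)$ and whose level is at most
$\alpha$, for large $n$, on the whole null hypothesis. No shape restriction is
imposed under the null. The test uses the covariance and the constants of the
class of alternatives. The change points may be unknown if the jump sizes have
a known positive lower bound. Third, we show that calibration by estimated
extremal sets loses polynomially more, already at a peak of fixed shape and with
known covariance and change point.

The factor $n\log n$ in \eqref{rate} has a simple reading. A sample of size $N$
locates the peak up to the distance $s$ at which the drop $s^\gamma$ equals the
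noise increment $s^H/\sqrt N$. Testing at a point that far from the peak costs
power of order $\sqrt n s^\gamma$. The optimal loss is thus what this
calculation gives for an independent sample of size $n\log n$, used only to find
the peak.

\medskip
{\bf Related literature } Calibration by estimated extremal sets was introduced
for functional data by Dette, Kokot and Aue (2020). It is closely related to
moment selection (Andrews and Soares, 2010) and to inference on intersection
bounds (Chernozhukov, Lee and Rosen, 2013). Bastian (2026) avoids the estimation
of these sets by a bias-corrected soft maximum and obtains an asymptotically
exact selfnormalized test for smooth nondegenerate peaks and for certain
plateaus. Minimax results for null hypotheses defined by inequalities or norms
are given by Blanchard, Carpentier and Gutzeit (2018), Chernozhukov, Chetverikov
and Kato (2019) and Kania et al.\ (2025). They concern the separation needed for
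nontrivial power, which here is $n^{-1/2}$ for all tests under comparison. We
are not aware of earlier matching bounds for the vanishing difference of the
powers.

Several ingredients of the proofs are known. That smooth power functions and
expectations cannot follow a kink underlies the impossibility results of Lehmann
(1952) and Hirano and Porter (2012). The quantitative use of this fact through
the approximation of $|x|$, with its logarithmic gain, is due to Lepski,
Nemirovski and Spokoiny (1999); see also Cai and Low (2011). Shimodaira (2008)
uses Fourier filtering to construct approximately unbiased tests for
finite-dimensional regions with nonsmooth boundaries. Estimating the mean at a
selected point in order to avoid upward bias is the idea of the double estimator
of van Hasselt (2010). We combine it with an interval search in the spirit of
Kiefer (1953) and with the device of Stefanski (1989), who removes the effect of
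Gaussian noise by adding imaginary noise.

\section{Relevant changes with an unknown extremal point}\label{sec2}

We observe $C([0,1])$-valued random variables
\[
 X_j=\mu_i+\epsilon_j,\qquad k_{i-1}<j\leq k_i,\quad i=1,\dots,m+1,
\]
where $m\geq1$ and $0=k_0<k_1<\dots<k_{m+1}=n$. The errors are independent
centered Gaussian processes with covariance $K$ and $K(t,t)=1$. Their roughness
index $H$ is defined in Section \ref{sec3}. Unless stated otherwise, $K$ and the
$k_i$ are known and $\mu=(\mu_1,\dots,\mu_{m+1})$ is unknown. With
$d_i=\mu_{i+1}-\mu_i$, the hypothesis of no relevant change is
\[
 H_0:\ \max_{1\leq i\leq m}\|d_i\|_\infty\leq\Delta .
\]
Every estimator of the set of relevant change points gives a test of $H_0$,
which rejects when the estimated set is not empty.

To treat all changes and both signs together, let
$\T=\{1,\dots,m\}\times\{+,-\}\times[0,1]$. This is a union of $2m$ copies of
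$[0,1]$. We write $|x-x'|$ for the usual distance within a copy and put
$|x-x'|=1$ for points in different copies. Let $n_i=k_i-k_{i-1}$,
$v_i^2=n/n_i+n/n_{i+1}$ and $\sigma=n^{-1/2}$, and let $\hat d_i$ be the
difference of the sample means of segments $i+1$ and $i$. For $x=(i,\pm,t)$ define
\[
 D(x)=\pm d_i(t),\qquad f(x)=\frac{\pm d_i(t)-\Delta}{v_i},\qquad
 Y(x)=\frac{\pm\hat d_i(t)-\Delta}{v_i}.
\]
Then
\[
 Y=f+\sigma G,
\]
where $G$ is a centered Gaussian process on $\T$ with unit variance and known
law. The hypothesis $H_0$ says that $f\leq0$.

Fix $\gamma\geq2$, $L>0$ and $r_0\in(0,1)$. For $\kappa>0$, let $\cP(\kappa)$ be
the set of $L$-Lipschitz functions $g:\T\to\R$ for which there is a point $x_0$,
called the peak, such that
\begin{equation}\label{peak}
 g(x)\leq g(x_0)-\kappa|x-x_0|^\gamma\ \text{ on }\T,\qquad
 g\text{ is concave on }\{x:|x-x_0|\leq r_0\}.
\end{equation}
For example, a $C^2$-function whose maximum is attained at a single point, with
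negative second derivative there, satisfies \eqref{peak} with $\gamma=2$ and
suitable constants. Given $0<h_1<h_2$, our alternatives are
\[
 \mathcal A_n=\big\{\mu:\ D\in\cP(\kappa),\quad
 h(\mu):=f(x_0)/\sigma\in[h_1,h_2]\big\}.
\]
Let $\alpha\in(0,1)$ and $z=\Phi^{-1}(1-\alpha)$. An oracle that knows $x_0$ can
reject when $Y(x_0)>\sigma z$. This test has level $\alpha$ on all of $H_0$ and
power $\Phi(h(\mu)-z)$. We measure a possibly randomized test $\varphi$ by
\[
 \Loss_n(\varphi)=\sup_{\mu\in\mathcal A_n}
 \big\{\Phi(h(\mu)-z)-\E_\mu\varphi\big\}.
\]

\subsection{Calibration by estimated extremal sets}

For a nonempty compact set $\mathcal E\subset\T$, let $q_{1-\alpha}(\mathcal E)$
be the $(1-\alpha)$-quantile of $\max_{\mathcal E}G$. Given a sequence $c_n$, define
\begin{equation}\label{ext}
 \hat{\mathcal E}=\{x:Y(x)\geq\max Y-c_n\sigma\},\qquad
 \varphi^{\rm ext}_\alpha=
 \mathbf 1\big\{\max Y>\sigma\,q_{1-\alpha}(\hat{\mathcal E})\big\}.
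\end{equation}
For $m=1$ and $c_n$ proportional to $\log n$, this is an idealized form of the
test of Bastian, Basu and Dette (2024). Their CUSUM process is evaluated at the
true change point, and their bootstrap process is replaced by the Gaussian
process that it estimates. Only the extremal set is still estimated.

\subsection{Searching for the peak without selection bias}\label{sec22}

The new test is built in two steps.

\medskip\noindent
\textbf{Step 1:} We replace $\max f$ by the expected value $u(f)$ of $f$ at the
output of a randomized search. Then $u(f)\leq\max f$ for every $f$, and the two
are close if $f$ has a peak.

\medskip\noindent
\textbf{Step 2:} We estimate $u(f)$ without bias and compare the estimate with a
normal quantile.

\medskip
Let $p$ be an even probability density whose characteristic function is
infinitely differentiable and vanishes outside $[-1,1]$. One may take the
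normalized square of the Fourier transform of a smooth even bump function on
$[-1/2,1/2]$. Let $\chi$ be the distribution function of $p$. Given a real
function $y$ on $\T$, a \emph{comparison} of $x$ and $x'$ at noise level $\delta$
draws a new variable $\zeta\sim p$ and declares $x$ the winner if
$y(x)-y(x')\geq\delta\zeta$. Otherwise $x'$ wins.

Let $\lambda>0$ be a lower bound for the ratios $n_i/n$ and put
$\kappa_0=\kappa\sqrt{\lambda/8}$. Fix a grid of $N+1$ points such that every
point of $\T$ is within $\kappa_0(r_0/4)^\gamma/(2L)$ of the grid. Put $a_0=1$ and
$a_j=(r_0/6)(2/3)^{j-1}$ for $j\geq1$, and let $J$ be the largest index with
$a_J\geq n^{-2}$. For a small constant $c_0>0$, chosen in \eqref{c0}, define
$R$, $s$ and the noise levels $\delta_j$ by
\begin{equation}\label{tuning}
 R=c_0\sqrt{\log n},\quad \sigma s^H=Rs^\gamma,\quad
 \beta_j=\min\Big\{\Big(\frac{a_j}s\Big)^{H/2},\Big(\frac s{a_j}\Big)^{1/2}\Big\},
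 \quad \delta_j=\frac{\sigma a_j^H}{R\beta_j}.
\end{equation}
Note that $s^\gamma/\sigma$ is a constant multiple of $r_n$.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\State \textbf{Stage $0$:} go through the grid in a fixed order, comparing the
current winner with the next point at noise level $\delta_0$.
\State Let $I_1$ be the leftmost interval of length $r_0/2$ in $\T$ that contains
all points within $r_0/4$ of the final winner.
\For{$j=1,\dots,J$}
\State \textbf{Stage $j$:} compare the two trisection points of $I_j$, which are
$a_j$ apart, at noise level $\delta_j$.
\State Remove the outer third next to the loser, and let $I_{j+1}$ be the
remaining closed interval.
\EndFor
\State \textbf{Return} the midpoint of $I_{J+1}$.
\end{algorithmic}
\caption{Randomized search for the peak of a function $y$}\label{alg}
\end{algorithm}

A \emph{path} $\omega$ lists the outcomes of the $N+J$ comparisons in Algorithm
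\ref{alg}. Let $x_\omega$ be its output. The probability of the path and the
expected value at the output are
\[
 P_\omega(y)=\prod_{\text{comparisons on }\omega}
 \chi\Big(\frac{y(\text{winner})-y(\text{loser})}{\delta_j}\Big),\qquad
 u(y)=\sum_\omega P_\omega(y)\,y(x_\omega),
\]
where $j$ is the stage of the comparison. Since $\chi$ extends to an entire
function, these formulas make sense for complex-valued $y$. Let $G'$ be an
independent copy of $G$, let $\E'$ denote expectation over $G'$, and define
\[
 U=\E'\,u(Y+\ii\sigma G').
\]
This is real because $G'$ is symmetric. Finally, introduce the seminorm
\[
 [y]=\sup_{x,x'\in\T}\frac{|y(x)-y(x')|}{(|x-x'|\vee n^{-2})^H}.
\]
The test $\varphi^*$ rejects if
\begin{equation}\label{newtest}
 \inf_{g\in\cP(\kappa_0)}[Y-g]<\sigma\log n\quad\text{and}\quad U>\sigma(z+r_n).
\end{equation}
It also rejects whenever $\varphi^{\rm ext}_{\alpha_n}$ does, where
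$\alpha_n=\alpha-1/\log n$ and $c_n$ is any fixed positive multiple of $\log n$.

\begin{remark}
The first condition in \eqref{newtest} checks that the data are compatible with
a single peak, so that no such assumption is needed under $H_0$. The comparisons
at distance about $s$ use a noise level that is smaller, by the factor $R$, than
the noise in the data. Imitating them without bias inflates the fluctuations of
$U-Y(x_0)$ by a small power of $n$. This is affordable because fluctuations
enter the power quadratically, whereas a bias enters linearly.
\end{remark}

\section{Theoretical analysis}\label{sec3}

We make the following assumptions.
\begin{itemize}
\item[\bf(A1)] The errors are independent, continuous, centered Gaussian
processes with covariance $K$ and $K(t,t)=1$, and $n_i\geq\lambda n$ for all $i$.
\item[\bf(A2)] One of the following holds.
\begin{itemize}
\item[(R)] $0<H<1$ and $K(t,t')=\int_\R e^{\ii(t-t')y}\nu(y)\,dy$, where
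$\nu(y)(1+y^2)^{H+1/2}$ is bounded above and away from zero.
\item[(S)] $H=1$, $K\in C^3([0,1]^2)$ and $\partial_1\partial_2K(t,t)>0$ for all $t$.
\end{itemize}
\item[\bf(A3)] $\gamma\geq2$, $0<\kappa\leq\Delta/2$ and $L\geq2\gamma\Delta$.
\end{itemize}
Case (R) contains the Ornstein--Uhlenbeck process, with $H=1/2$. Case (S)
contains the kernels $e^{-(t-t')^2}$ and $\cos(2\pi(t-t'))$. Assumption (A3)
ensures that the constants defining $\mathcal A_n$ are compatible. All constants
below, and the meaning of ``large $n$'', depend only on the fixed parameters and
tuning choices. They do not depend on $\mu$ or on the change points.

Our first result is the lower bound. It allows the level to be slightly exceeded.

\begin{theorem}[lower bound]\label{lower}
Under (A1)--(A3) there is $c>0$ such that, for all large $n$ and every test $\varphi$,
\[
 \sup_{\mu\in H_0}\E_\mu\varphi\leq\alpha+cr_n
 \quad\Longrightarrow\quad \Loss_n(\varphi)\geq cr_n .
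\]
This remains true if $H_0$ and $\mathcal A_n$ are restricted to means with
$\min_i\|d_i\|_\infty\geq\Delta/5$.
\end{theorem}

\begin{theorem}[the bound is attained]\label{upper}
Suppose that (A1)--(A3) hold and that $c_0$ is sufficiently small. There is
$C>0$ such that the following statements hold for all large $n$.
\begin{itemize}
\item[(i)] $\sup_{\mu\in H_0}\E_\mu\varphi^*\leq\alpha$.
\item[(ii)] $\Loss_n(\varphi^*)\leq Cr_n$.
\item[(iii)] If $H_0$ and $\mathcal A_n$ are restricted to means with
$\min_i\|d_i\|_\infty\geq\underline d$, for a known constant $\underline d>0$,
then (i) and (ii) hold for a test that uses neither $m$ nor the change points.
\end{itemize}
\end{theorem}

\begin{theorem}[loss caused by estimated extremal sets]\label{extloss}
Suppose that (A1)--(A3) hold, $m=1$, $h\in[h_1,h_2]$ and
$d_1(t)=\Delta+v_1h\sigma-\kappa|t-1/2|^\gamma$. If $1\leq c_n=o(\sqrt n)$, then
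there is $c>0$ such that, for all large $n$,
\[
 \Phi(h-z)-\E_\mu\varphi_\alpha^{\rm ext}\geq c\,(c_n/\sqrt n)^{H/\gamma}.
\]
\end{theorem}

\begin{remark}~
\begin{itemize}
\item[(a)] An oracle that discards a small fraction $\ell$ of every segment loses
power of order $\ell$. A loss $\ell$ therefore corresponds to about $n\ell$
observations. For $\gamma=2$ and $c_n$ proportional to $\log n$ we obtain the
following orders.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
&\multicolumn{2}{c|}{optimal test}&\multicolumn{2}{c|}{test \eqref{ext}, at least}\\
& power & observations & power & observations\\ \hline
$H=1$ & $n^{-1/2}(\log n)^{-1}$ & $n^{1/2}(\log n)^{-1}$
 & $n^{-1/4}(\log n)^{1/2}$ & $n^{3/4}(\log n)^{1/2}$\\
$H=\frac12$ & $n^{-1/6}(\log n)^{-2/3}$ & $n^{5/6}(\log n)^{-2/3}$
 & $n^{-1/8}(\log n)^{1/4}$ & $n^{7/8}(\log n)^{1/4}$\\ \hline
\end{tabular}
\end{center}
By Theorem \ref{extloss}, a polynomial gap remains even if $c_n$ is reduced to $1$.
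\item[(b)] By construction $\varphi^*\geq\varphi^{\rm ext}_{\alpha-1/\log n}$. At
every alternative, including those with plateaus or several peaks, the new test
has at least the power of \eqref{ext} at a level tending to $\alpha$.
\item[(c)] Theorem \ref{lower} also applies to procedures that have to estimate
$K$ and the change points, or that are designed for a larger class of errors. It
is a worst-case statement. It is local, however, since the jumps of the
alternatives in its proof converge in Lipschitz norm to fixed functions.
\item[(d)] The test $\varphi^*$ serves to show that the lower bound is sharp. We
make no claim about its behavior in small samples, and we do not prove that
$r_n$ is attainable for unknown $K$ or for dependent or non-Gaussian errors.
\end{itemize}
\end{remark}

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Andrews, D.W.K. and Soares, G. (2010). Inference for parameters defined by moment inequalities using generalized moment selection. \emph{Econometrica} 78.
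\item Bastian, P. (2026). Selfnormalization for relevant inference with supremum-type statistics. arXiv:2607.27818.
\item Bastian, P., Basu, R. and Dette, H. (2024). Multiple change point detection in functional data with applications to biomechanical fatigue data. \emph{Ann. Appl. Stat.} 18. arXiv:2312.11108.
\item Bernstein, S. (1914). Sur la meilleure approximation de $|x|$ par des polynomes de degr\'es donn\'es. \emph{Acta Math.} 37.
\item Blanchard, G., Carpentier, A. and Gutzeit, M. (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\R^d$. \emph{Electron. J. Stat.} 12.
\item Cai, T.T. and Low, M.G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2019). Inference on causal and structural parameters using many moment inequalities. \emph{Rev. Econ. Stud.} 86.
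\item Chernozhukov, V., Lee, S. and Rosen, A.M. (2013). Intersection bounds: estimation and inference. \emph{Econometrica} 81.
\item Dette, H., Kokot, K. and Aue, A. (2020). Functional data analysis in the Banach space of continuous functions. \emph{Ann. Statist.} 48.
\item Gin\'e, E. and Nickl, R. (2016). \emph{Mathematical Foundations of Infinite-Dimensional Statistical Models}. Cambridge University Press.
\item Hirano, K. and Porter, J.R. (2012). Impossibility results for nondifferentiable functionals. \emph{Econometrica} 80.
\item Hodges, J.L. and Lehmann, E.L. (1970). Deficiency. \emph{Ann. Math. Statist.} 41.
\item Kania, L., Manole, T., Wasserman, L. and Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.
\item Kiefer, J. (1953). Sequential minimax search for a maximum. \emph{Proc. Amer. Math. Soc.} 4.
\item Lehmann, E.L. (1952). Testing multiparameter hypotheses. \emph{Ann. Math. Statist.} 23.
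\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113.
\item Shimodaira, H. (2008). Testing regions with nonsmooth boundaries via multiscale bootstrap. \emph{J. Statist. Plann. Inference} 138.
\item Stefanski, L.A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods} 18.
\item van Hasselt, H. (2010). Double Q-learning. \emph{Adv. Neural Inf. Process. Syst.} 23.
\end{list}}

\appendix
\section{Appendix}

Throughout, $n$ is large and $c,C$ are positive constants that may change from
line to line. We use Dudley's entropy bound, Gaussian concentration and the
Cameron--Martin formula in their standard forms (Gin\'e and Nickl, 2016,
Chapter 2). Note that $2\leq v_i\leq\sqrt{2/\lambda}$. In both cases of (A2),
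\begin{equation}\label{incr}
 c|t-t'|^{2H}\leq\E\{\epsilon_1(t)-\epsilon_1(t')\}^2=2-2K(t,t')\leq C|t-t'|^{2H},
\end{equation}
where the lower bound is asserted for small $|t-t'|$. Indeed, the middle
expression is $2\int(1-\cos((t-t')y))\nu(y)\,dy$ in case (R), and it is the
integral of $\partial_1\partial_2K$ over $[t,t']^2$ in case (S).

\subsection{Proof of Theorem \ref{lower}}

We construct a line of alternatives along which the power of the oracle has a
kink. A test with small loss has to follow this kink, but its power is almost a
polynomial of degree $O(\log n)$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$. For
$\psi\in\mathcal H$, \emph{moving $\mu$ by $\psi$} means subtracting
$\frac{n_2}{n_1+n_2}v_1\sigma\psi$ from $\mu_1$ and adding
$\frac{n_1}{n_1+n_2}v_1\sigma\psi$ to $\mu_2$. This adds $v_1\sigma\psi$ to $d_1$.
Since $\frac{n_1n_2}{n_1+n_2}v_1^2\sigma^2=1$, the Cameron--Martin formula shows
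that the likelihood ratio of the whole sample for a move by $\theta\psi$ is
\begin{equation}\label{LR}
 \exp\big(\theta\|\psi\|_{\mathcal H}\,\xi-\theta^2\|\psi\|_{\mathcal H}^2/2\big),
\end{equation}
where $\xi$ does not depend on $\theta$ and is standard normal under $\mu$.

\begin{lemma}\label{direction}
For all small $s>0$ there is a $C^2$-function $\psi$ with
$\|\psi\|_{\mathcal H}\leq1$, $\psi(1/2)=0$,
\[
 cs^{H-1}\leq b:=\psi'(1/2)\leq Cs^{H-1},\qquad \int_0^1|\psi''|\leq Cs^{H-1},\qquad
 \max_{|t-1/2|\leq s}|\psi''(t)|\leq C .
\]
\end{lemma}

\begin{proof}
In case (S), take
$\psi=\partial_2K(\cdot,1/2)/\{\partial_1\partial_2K(1/2,1/2)\}^{1/2}$. This is
the covariance of $\epsilon_1(\cdot)$ with the standardized mean square
derivative at $1/2$, so it has norm one. It vanishes at $1/2$ because the
variance is constant.

In case (R), fix $\psi_0\in C_c^\infty(\R)$ with $\psi_0(y)=y$ on $[-1,1]$, and
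put $\psi(t)=s^H\psi_0((t-1/2)/s)$. The spectral representation gives
\[
 \|\psi\|_{\mathcal H}^2\leq C\int\frac{|\hat\psi(y)|^2}{\nu(y)}\,dy
 \leq C\int|\hat\psi_0(y)|^2(s^2+y^2)^{H+1/2}\,dy\leq C .
\]
Dividing $\psi$ by a constant yields all assertions.
\end{proof}

\emph{The alternatives.} In this subsection let
\[
 s=c_*(n\log n)^{-\frac1{2(\gamma-H)}},\qquad k=\lceil2\log_2n\rceil,\qquad
 B=\sqrt k/4,\qquad h_0=(h_1+h_2)/2,
\]
where $c_*>0$ is chosen at the end. The constants $c,C$ do not depend on $c_*$.
Write $y=t-1/2$. Let $Q_0$ satisfy $Q_0''=|\psi''|$ and $Q_0(1/2)=Q_0'(1/2)=0$,
and put $Q(t)=Q_0(t)+b(|y|-s)_+$. For $|\theta|\leq B$ define
\[
 d_1^\theta(t)=\Delta-2^{\gamma-1}\kappa|y|^\gamma
 +v_1\sigma\{h_0+\theta\psi(t)-BQ(t)\}.
\]
Let $\mu^0$ have first jump $d_1^0$ and all other jumps equal to the constant
$\Delta/4$. Let $\mu^\theta$ be obtained by moving $\mu^0$ by $\theta\psi$. Its
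first jump is $d_1^\theta$.

The function $\theta\psi-BQ$ is concave, and hence so is $d_1^\theta$. Let
$t_\theta$ be a maximizer of $d_1^\theta$. Clarkson's inequality
$|\frac{y+y'}2|^\gamma+|\frac{y-y'}2|^\gamma\leq\frac12(|y|^\gamma+|y'|^\gamma)$ gives
\[
 d_1^\theta(t_\theta)\geq d_1^\theta\Big(\frac{t+t_\theta}2\Big)
 \geq\frac{d_1^\theta(t)+d_1^\theta(t_\theta)}2+\frac\kappa2|t-t_\theta|^\gamma .
\]
This is the inequality in \eqref{peak} on the copy $(1,+)$. The terms containing
$\psi$ and $Q$ have Lipschitz norm
$O(\sigma Bs^{H-1})=O(s^{\gamma-1}\log n)=o(1)$. Hence $d_1^\theta$ has Lipschitz
constant at most $\gamma\kappa+o(1)$ and takes values in
$[\Delta-\kappa/2-o(1),\Delta+o(1)]$. The other jumps are $\Delta/4+o(1)$ in
Lipschitz norm. By (A3), $D\in\cP(\kappa)$.

Since $|\psi(t)-by|\leq Q_0(t)$, we have
\begin{equation}\label{top}
 \theta\psi(t)-BQ(t)\leq\theta by-Bb(|y|-s)_+\leq bs|\theta| .
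\end{equation}
At $y=s\operatorname{sign}\theta$ the left side is at least $bs|\theta|-CBs^2$.
Therefore
\begin{equation}\label{htheta}
 0\leq h_0+bs|\theta|-h(\mu^\theta)\leq C(s^\gamma/\sigma+Bs^2).
\end{equation}
In particular $h(\mu^\theta)=h_0+o(1)$, so $\mu^\theta\in\mathcal A_n$.

\smallskip
\emph{Nearby points of the null hypothesis.} Move $\mu^\theta$ by
$-h'K(\cdot,1/2)$, where $h'=h_0+bs|\theta|+C's^{2H}$. This function has
$\mathcal H$-norm $h'\leq h_2$. By \eqref{incr} and \eqref{top}, the new first
jump $\tilde d_1$ satisfies
\[
 \frac{\tilde d_1(t)-\Delta}{v_1\sigma}\leq C|y|^{2H}-c|y|^\gamma/\sigma-C's^{2H}.
\]
For $|y|\leq s$ this is nonpositive if $C'$ is large. For $|y|>s$ it is negative
because $\gamma\geq2H$ and $s^{\gamma-2H}/\sigma\to\infty$. The move changes every
jump by $o(1)$ in the sup-norm. Thus the new mean belongs to $H_0$. Its jumps,
like those of $\mu^\theta$, all have norm at least $\Delta/5$.

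\smallskip
\emph{The power along the line.} Suppose that $\varphi$ has size at most
$\alpha+e$ and loss at most $e$, where $0\leq e\leq r_n$. Put
$\pi(\theta)=\E_{\mu^\theta}\varphi$. By the definition of the loss, and by
\eqref{LR} and the Neyman--Pearson lemma,
\[
 \Phi(h(\mu^\theta)-z)-e\leq\pi(\theta)\leq\Phi\big(h'+\Phi^{-1}(\alpha+e)\big).
\]
With \eqref{htheta} and Taylor's formula we obtain, for $|\theta|\leq B$,
\begin{equation}\label{kink}
 \big|\pi(\theta)-\Phi(h_0-z)-\Phi'(h_0-z)\,bs|\theta|\big|
 \leq C(e+s^\gamma/\sigma+B^2s^{2H}).
\end{equation}
On the other hand, expand \eqref{LR} in Hermite polynomials. The Cauchy--Schwarz
inequality gives $\pi(\theta)=\sum_{j\geq0}\pi_j\theta^j$ with
$|\pi_j|\leq1/\sqrt{j!}$. Since $j!\geq(j/3)^j$, we have
$B^j/\sqrt{j!}\leq2^{-j}$ for $j>k$. Hence $\pi$ is within $2^{-k}\leq n^{-2}$ of
a polynomial of degree $k$ on $[-B,B]$.

By the theorem of Bernstein (1914), every polynomial of degree at most $k$ differs
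from $|\theta|$ by at least $cB/k$ somewhere on $[-B,B]$, with an absolute
constant $c>0$. Together with \eqref{kink} this yields
\[
 \frac{c\,s^H}{\sqrt{\log n}}\leq C(e+s^\gamma/\sigma+s^{2H}\log n+n^{-2}).
\]
Here $s^H/\sqrt{\log n}=c_*^Hr_n$ and $s^\gamma/\sigma=c_*^\gamma r_n$, and the last
two terms are $o(r_n)$. As $\gamma>H$, a sufficiently small $c_*$ forces
$e\geq c'r_n$ for some $c'>0$. The theorem follows with any positive constant
smaller than $\min(c',1)$. \qed

\subsection{Preliminary steps for the proofs of Theorems \ref{upper} and \ref{extloss}}

From now on $s$ is defined by \eqref{tuning}. Put $\eta=H/(100\gamma)$. Since
$s\leq n^{-1/(2\gamma)}$ and $\gamma\geq2H$, we have
\begin{equation}\label{orders}
 s^H\leq n^{-50\eta},\qquad n^{-1/2}/\log n\leq r_n\leq n^{-50\eta},\qquad
 n^{-2}\leq s^\gamma .
\end{equation}

If $\mu\in\mathcal A_n$, then $f\in\cP(\kappa_0)$ with the same peak as $D$. On
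the copy containing $x_0$ this follows by dividing \eqref{peak} by $v_i$. On the
other copies $f\leq(o(1)-\kappa)/v_i\leq-\kappa_0$, whereas $f(x_0)>0$. Finally,
the oscillation of $f$ on $\T$ is at most $\Delta+o(1)\leq L$.

\smallskip
\emph{The noise.} By \eqref{incr}, $\|G(x)-G(x')\|_{L^2}\leq C|x-x'|^H$ on $\T$.
By Dudley's bound, rounding $x$ to a grid of mesh $n^{-2}$ changes $G$ by at most
$Cn^{-2H}\sqrt{\log n}$ in expected sup-norm. On the grid there are $O(n^4)$
normalized increments, each of bounded variance. Hence $\E[G]\leq C\sqrt{\log n}$.
Gaussian concentration now gives
\begin{equation}\label{mgf}
 \E\exp(a[G])\leq\exp(Ca\sqrt{\log n}+Ca^2),\qquad a\geq0 .
\end{equation}
It also shows that the event
\[
 \Omega=\big\{[G]\leq(\log n)^{2/3},\ \|G\|_\infty\leq(\log n)^{2/3}\big\}
\]
satisfies $\p(\Omega^c)=O(n^{-k})$ for every $k$.

Call $f$ \emph{regular} if $[f-g]\leq2\sigma\log n$ for some $g\in\cP(\kappa_0)$.
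In that case fix such a $g$ and let $x_0$ be its peak, taking $g=f$ whenever
$f\in\cP(\kappa_0)$. On $\Omega$,
\[
 Y(x)-Y(x_0)\leq3\sigma\log n\,(|x-x_0|\vee n^{-2})^H-\kappa_0|x-x_0|^\gamma .
\]
Maximizing the right side gives
\begin{equation}\label{maxY}
 \max Y-Y(x_0)\leq C\sigma e_n\quad\text{on }\Omega,\qquad
 e_n:=\sigma^{H/(\gamma-H)}\log^2n .
\end{equation}

\smallskip
\emph{Complex path weights.} Fourier inversion gives
$|p(a+\ii b)|\leq e^{|b|}/\pi$. Integration by parts gives
$|p(a+\ii b)|\leq C_k|a|^{-k}e^{|b|}$ for every $k$. Integrating $p$ along vertical
segments and using $\chi(a)+\chi(-a)=1$, we obtain
\begin{align}
 |\chi(a+\ii b)|+|\chi(-a-\ii b)|&\leq1+\tfrac2\pi(e^{|b|}-1)\leq e^{|b|},\label{chi1}\\
 |\chi(a+\ii b)|&\leq C_k|a|^{-k}e^{|b|}\qquad(a\leq-1).\label{chi2}
\end{align}
The identity $\chi(\cdot)+\chi(-\cdot)=1$ extends to $\mathbb C$, so
$\sum_\omega P_\omega(y)=1$ also for complex $y$. The $\beta_j$ decay geometrically
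on both sides of the scale $s$. Hence $N\beta_0+\sum_{j\geq1}\beta_j\leq C_1$, where
$C_1$ depends neither on $n$ nor on $c_0$. At stage $j$, the argument of $\chi$ has
imaginary part at most $R\beta_j[\im y]/\sigma$ in absolute value. Applying
\eqref{chi1} from the last comparison back to the first gives
\begin{equation}\label{weights}
 \sum_\omega|P_\omega(y)|\leq\Gamma(y):=\exp\big(C_1R[\im y]/\sigma\big).
\end{equation}
By \eqref{mgf} we can choose $c_0$ so small that
\begin{equation}\label{c0}
 \E'\exp(2C_1R[G'])\leq n^\eta .
\end{equation}

\begin{lemma}\label{unbiased}
For every continuous $f$ we have $\E U=u(f)\leq\max f$.
\end{lemma}

\begin{proof}
The function $u$ is entire in finitely many values of its argument. The law of
$G+\ii G'$ is invariant under multiplication by $e^{\ii\vartheta}$. By the mean
value property,
\[
 \E U=\E\,\frac1{2\pi}\int_0^{2\pi}
 u\big(f+\sigma e^{\ii\vartheta}(G+\ii G')\big)\,d\vartheta=u(f).
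\]
Fubini's theorem applies by \eqref{mgf} and \eqref{weights}. The inequality holds
because the $P_\omega(f)$ are probabilities.
\end{proof}

For $g\in\cP(\kappa_0)$, call $g(\text{loser})-g(\text{winner})$ the \emph{error}
of a comparison. Put $\eta_0=\kappa_0(r_0/4)^\gamma/(2N)$.

\begin{lemma}\label{search}
Let $g\in\cP(\kappa_0)$ have peak $x_0$.
\begin{itemize}
\item[(a)] Suppose that on the path $\omega$ all errors at stage $0$ are at most
$\eta_0$, and that the error at stage $j\geq1$ is at most $\xi_j\delta_j$ with
$\xi_j\geq0$. Then
\[
 g(x_0)-g(x_\omega)\leq Cs^\gamma\Big(1+\sum_{j=1}^J\beta_j\xi_j^5\Big).
\]
\item[(b)] $u(g)\geq g(x_0)-Cs^\gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The best grid value is at least $g(x_0)-\kappa_0(r_0/4)^\gamma/2$. The winner of
stage $0$ falls short of it by at most $N\eta_0$. By \eqref{peak} the winner is
within $r_0/4$ of $x_0$. Hence $x_0\in I_1$ and $g$ is concave on $I_1$.

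Let $\ell_j=\max_{I_j}g-\max_{I_{j+1}}g$, and suppose that $\ell_j>0$. Let
$x_1<x_2=x_1+a_j$ be the trisection points. By symmetry assume that $x_1$ loses.
Then the maximum over $I_j$ is attained to the left of $x_1$ and exceeds
$g(x_1)$, which implies $x_0<x_1$. Concavity gives both
\[
 \ell_j\leq g(x_1)-g(x_2)\quad\text{and}\quad
 g(x_1)-g(x_2)\geq g(x_0)-g(x_0+a_j)\geq\kappa_0a_j^\gamma .
\]
Thus in all cases
$\ell_j\leq\xi_j\delta_j\mathbf 1\{\xi_j\delta_j\geq\kappa_0a_j^\gamma\}$.
If $a_j\leq s$, then $\delta_j=s^\gamma\beta_j$, so
$\ell_j\leq s^\gamma\beta_j(1+\xi_j^5)$. If $a_j>s$, then
$\delta_j=s^\gamma(a_j/s)^{H+1/2}$, and $H\leq1$, $\gamma\geq2$ give
\[
 \ell_j\leq\frac{(\xi_j\delta_j)^5}{(\kappa_0a_j^\gamma)^4}
 \leq C\xi_j^5s^\gamma(a_j/s)^{5(H+1/2)-4\gamma}\leq C\xi_j^5s^\gamma\beta_j .
\]
Passing to the midpoint of $I_{J+1}$ loses at most $La_J\leq2Ln^{-2}$. Summing
proves (a).

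(b) When the search is run on $g$, the error of a comparison at stage $j$ is at
most $\delta_j|\zeta|$, and $\zeta$ has moments of all orders. Since
$\delta_0=s^{\gamma-H-1/2}\leq s^{1/2}$, an error above $\eta_0$ at stage $0$ has
probability $O(s^\gamma)$. In that case $g(x_0)-g(x_\omega)\leq L$. Otherwise apply
(a) with $\xi_j=|\zeta_j|$ and take expectations.
\end{proof}

The next lemma is the main step. It shows that, up to $o(r_n)$, the statistic $U$
behaves like a normal variable with mean $u(f)$ and variance $\sigma^2$.

\begin{lemma}\label{normal}
Uniformly over regular $f$ and $a\in\R$,
\[
 \p(U>\sigma a)=\Phi\big(u(f)/\sigma-a\big)+o(r_n).
\]
Moreover, $|U-Y(x_0)|\leq C\sigma n^{6\eta}r_n$ on $\Omega$.
\end{lemma}

\begin{proof}
Let $g$ and $x_0$ be as in the definition of regularity. Call a path \emph{good}
if, for every $j\geq0$, its errors with respect to $g$ at stage $j$ are at most
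$n^\eta\delta_j$. The set of good paths is not random. Since $n^\eta\delta_0\to0$,
Lemma \ref{search}(a) and \eqref{peak} show that good paths satisfy
\begin{equation}\label{good}
 g(x_0)-g(x_\omega)\leq Cn^{5\eta}s^\gamma,\qquad |x_\omega-x_0|\leq w:=n^{3\eta}s .
\end{equation}
For complex $y$ define
\[
 A(y)=\sum_{\omega\text{ good}}P_\omega(y)\{y(x_\omega)-y(x_0)\}.
\]
By \eqref{weights}, for every $y$,
\begin{equation}\label{crude}
 |A(y)|+|u(y)-y(x_0)|\leq2(L+[y-g])\,\Gamma(y).
\end{equation}
In the next two parts we assume that $[y-g]\leq\sigma\log^2n$.

\smallskip
\emph{Paths that are not good.} On such a path, some factor $\chi$ has an argument
with real part at most $-n^\eta+R\log^2n\leq-n^\eta/2$. By \eqref{chi1} and
\eqref{chi2}, $|P_\omega(y)|\leq C_kn^{-k\eta}\Gamma(y)$ for every $k$. There are
$2^{N+J}\leq Cn^4$ paths, so
\begin{equation}\label{bad}
 |u(y)-y(x_0)-A(y)|\leq n^{-3}\Gamma(y).
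\end{equation}

\smallskip
\emph{Dependence on the noise at the peak.} Let $Z=G(x_0)$ and
$\rho(x)=\E\{G(x)Z\}$. Since $1-\rho(x)=\frac12\|G(x)-Z\|_{L^2}^2$, factoring a
difference of squares gives
\begin{equation}\label{rho}
 |\rho(x)-\rho(x')|\leq C|x-x'|^H\,(|x-x_0|\vee|x'-x_0|)^H .
\end{equation}
Put $y_\tau=y+\tau\sigma\rho$ for complex $\tau$ with $|\tau|\leq n^{8\eta}$. On a good
path the points compared at stage $j$ are within $3a_j+w$ of $x_0$. By
\eqref{rho}, replacing $y$ by $y_\tau$ changes the argument of $\chi$ at this stage
by at most $Cn^{8\eta}R\beta_j(a_j+w)^H$. We have
$\beta_ja_j^H\leq s^{H/2}a_j^{H/2}$. By \eqref{orders}, these bounds add up along a
path to at most
\[
 Cn^{8\eta}R\,(s^{H/2}+w^H)=o(1).
\]
The argument for \eqref{weights}, applied to the subtree of good paths, therefore
gives $\sum_{\omega\text{ good}}|P_\omega(y_\tau)|\leq2\Gamma(y)$. Further, by
\eqref{good}, \eqref{rho} and $\sigma s^H=Rs^\gamma$, good paths satisfy
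\[
 |y_\tau(x_\omega)-y_\tau(x_0)|
 \leq Cn^{5\eta}s^\gamma+\sigma w^H\log^2n+Cn^{8\eta}\sigma w^{2H}
 \leq Cn^{5\eta}s^\gamma .
\]
Consequently
\begin{equation}\label{disc}
 |A(y_\tau)|\leq Cn^{5\eta}s^\gamma\,\Gamma(y),\qquad|\tau|\leq n^{8\eta}.
\end{equation}
The function $\tau\mapsto A(y_\tau)-A(y)$ is entire and vanishes at $0$. The Schwarz
lemma yields
\begin{equation}\label{schwarz}
 |A(y_\tau)-A(y)|\leq n^{-2\eta}s^\gamma\,\Gamma(y),\qquad|\tau|\leq\log n .
\end{equation}

\smallskip
\emph{Conclusion.} Now take $y=Y+\ii\sigma G'$ and write
\begin{equation}\label{decomp}
 U/\sigma=f(x_0)/\sigma+Z+V+W,
\end{equation}
where
\[
 V=\sigma^{-1}\E'A(y_{-Z}),\qquad W=\sigma^{-1}\E'\{u(y)-y(x_0)-A(y_{-Z})\}.
\]
Both are real. The variable $V$ is a function of $G-Z\rho$ and is therefore
independent of $Z$. By \eqref{crude}, \eqref{c0} and the Cauchy--Schwarz inequality,
\begin{equation}\label{always}
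 |V|+|W|\leq Cn\,(1+[G]+|Z|).
\end{equation}
On $\Omega$, the same inequalities show that the event $[G']>\log n$ contributes
$O(n^{-k})$ to $V$ and $W$, for every $k$. If $[G']\leq\log n$, then
$[y-g]\leq4\sigma\log n$ on $\Omega$, so \eqref{bad}, \eqref{disc} and
\eqref{schwarz} apply with $\tau=-Z$. Since $\E'\Gamma(y)\leq n^\eta$, we obtain
\[
 |V|\leq Cn^{6\eta}r_n,\qquad|W|\leq Cn^{-\eta}r_n\qquad\text{on }\Omega .
\]
This proves the second assertion. With \eqref{always} and \eqref{orders} it also
gives $\E V^2\leq Cn^{12\eta}r_n^2=o(r_n)$ and $\E|W|=o(r_n)$. Taking expectations in
\eqref{decomp} and using Lemma \ref{unbiased}, we find
\[
 f(x_0)/\sigma+\E V=u(f)/\sigma+o(r_n).
\]
Since $Z$ is standard normal and independent of $V$, and $\Phi'$ and $\Phi''$ are
bounded,
\begin{align*}
 \p(U>\sigma a)&=\E\,\Phi\big(f(x_0)/\sigma+V-a\big)+o(r_n)\\
 &=\Phi\big(f(x_0)/\sigma+\E V-a\big)+O(\E V^2)+o(r_n).
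\end{align*}
The first assertion follows.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

(i) Let $f\leq0$. We prove the stronger bound
\begin{equation}\label{slack}
 \E_\mu\varphi^*\leq\alpha-cr_n .
\end{equation}
Suppose first that $f$ is regular. If $\varphi^{\rm ext}_{\alpha_n}$ rejects, then
$\max Y/\sigma>\Phi^{-1}(1-\alpha_n)\geq z+1/\log n$. On $\Omega$, \eqref{maxY} and
Lemma \ref{normal} then give
\[
 U/\sigma\geq z+1/\log n-Ce_n-Cn^{6\eta}r_n>z+r_n .
\]
Thus on $\Omega$ every rejection by $\varphi^*$ implies $U>\sigma(z+r_n)$. Since
$u(f)\leq0$, Lemma \ref{normal} yields $\E_\mu\varphi^*\leq\Phi(-z-r_n)+o(r_n)$,
which implies \eqref{slack}.

If $f$ is not regular, the first condition in \eqref{newtest} fails on $\Omega$. Let
$\mathcal E_f=\{x:f(x)\geq\max f-c_n\sigma/2\}$. On $\Omega$ we have
$\|G\|_\infty\leq c_n/4$. Hence every maximizer of $Y$ lies in $\mathcal E_f$, and
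$\mathcal E_f\subset\hat{\mathcal E}$. A rejection on $\Omega$ therefore implies
$\max_{\mathcal E_f}G>q_{1-\alpha_n}(\mathcal E_f)$. It follows that
$\E_\mu\varphi^*\leq\alpha_n+\p(\Omega^c)$, which again implies \eqref{slack}.

\smallskip
(ii) If $\mu\in\mathcal A_n$, then $f\in\cP(\kappa_0)$, and the first condition in
\eqref{newtest} holds on $\Omega$. Lemma \ref{search}(b) gives
$u(f)/\sigma\geq h(\mu)-Cr_n$. By Lemma \ref{normal},
\[
 \E_\mu\varphi^*\geq\Phi\big(h(\mu)-z-Cr_n\big)-o(r_n)\geq\Phi(h(\mu)-z)-Cr_n .
\]

\smallskip
(iii) We spend a few observations on locating the changes. Cut the sample into
consecutive blocks of length $\lceil\log^2n\rceil$ and put $q=\lceil n^{1/3}\rceil$.
Call a block \emph{accurate} if its sample mean is within $\underline d/5$ of its
expectation in the sup-norm. By Gaussian concentration, all blocks are accurate
with probability $1-O(n^{-2})$. Distances are now counted in blocks, and the $i$th
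change is identified with the block containing $k_i$.

To \emph{inspect} the index $l$ at lag $b\leq q^2$, read the blocks $l-b$ and $l+b$,
provided both exist, and flag $l$ if their means differ by more than
$\underline d/2$. For large $n$ this range contains at most one change. If the two
blocks are accurate, then $l$ is flagged whenever its distance from a change is
less than $b$, and only if this distance is at most $b$.

First inspect all multiples of $q^2$ at lag $q^2$. Then inspect, at lag $q$, all
multiples of $q$ within $2q^2$ of a flagged index. Suppose that all blocks read are
accurate. Then $O(q)$ blocks have been read, and the $q$-neighborhoods of the
indices flagged in the second round form exactly $m$ intervals, each containing
one change. Delete these intervals and all blocks read. The remaining observations
are correctly divided into $m+1$ segments, of sizes $n_i-O(n^{1/3}\log^2n)$. Apply
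$\varphi^*$ to them with $\lambda/2$ in place of $\lambda$. If the procedure does not
produce at least two segments, all of size at least $\lambda n/2$, accept $H_0$.

Each decision to read a block depends only on blocks read earlier. Conditionally
on the blocks read, the other observations therefore keep their joint law. By
\eqref{slack}, the level is at most $\alpha-cr_n+O(n^{-2})\leq\alpha$. The deletion
changes $h(\mu)$ by $O(n^{-2/3}\log^2n)=o(r_n)$. Part (ii), applied with the
interval $[h_1/2,2h_2]$, shows that the loss is $O(r_n)$. \qed

\subsection{Proof of Theorem \ref{extloss}}

The mean belongs to $\mathcal A_n$ and has its peak at $x_0=(1,+,1/2)$. Put
$w=(c_n\sigma/\kappa)^{1/\gamma}$ and $x_1=(1,+,1/2+w)$. Then $w\to0$,
$w^H\log n=o(c_n)$ and $e_n=o(w^H)$. Since $v_1\geq2$, on $\Omega$ we have
\[
 Y(x_1)\geq Y(x_0)-c_n\sigma/2-\sigma w^H\log n .
\]
Together with \eqref{maxY}, this shows that $x_0,x_1\in\hat{\mathcal E}$ on $\Omega$.

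Let $\tau$ be the standard deviation of $G(x_1)-G(x_0)$. By \eqref{incr},
$cw^H\leq\tau\to0$. We can write $\max\{G(x_0),G(x_1)\}=Z_1+|Z_2|$ with independent
centered normal variables of variances $1-\tau^2/4$ and $\tau^2/4$. Hence, uniformly
in $a$,
\[
 \p(Z_1+|Z_2|\leq a)=\Phi\big(a-\tau/\sqrt{2\pi}\big)+O(\tau^2).
\]
It follows that, on $\Omega$,
\[
 q_{1-\alpha}(\hat{\mathcal E})\geq q_{1-\alpha}(\{x_0,x_1\})\geq z+cw^H .
\]
Using \eqref{maxY} once more, we obtain
\[
 \E_\mu\varphi_\alpha^{\rm ext}\leq\p\big(h+G(x_0)+Ce_n>z+cw^H\big)+\p(\Omega^c)
 \leq\Phi(h-z)-c'w^H
\]
for some $c'>0$, which is the assertion. \qed

\end{document}
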